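\documentclass[aps,pre,onecolumn,notitlepage]{revtex4-2}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{result}{Result}
\newtheorem{lemma}{Lemma}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\Gr}{\mathsf{G}}
\newcommand{\GL}{\mathsf{GL}}
\newcommand{\SL}{\mathsf{SL}}
\newcommand{\Sp}{\mathsf{Sp}}
\newcommand{\rk}{\operatorname{rank}}
\newcommand{\parhead}[1]{\medskip\noindent{\bf #1 -}}

\begin{document}

\title{How far explicit formulas go for the high-temperature convolution:\\ a sharp lower bound for finitely supported laws}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Mergny expressed the high-temperature convolution of two symmetric Bernoulli laws through Gauss hypergeometric functions. We determine how far this extends among finitely supported laws, when the parameter $c$ avoids an explicit finite union of arithmetic progressions depending on the laws. For two laws with $m,n\ge2$ atoms that are not translates of each other, the Stieltjes transform solves an algebraic differential equation of order $(m-1)(n-1)$. Neither it nor the density can be reached by solving, one after another, any number of such equations of lower order, linear or not. We obtain the exact order for any number of factors. For these values of $c$, a formula in Gauss functions exists only for two factors with two atoms each, and the crossover from the binomial law $B(k,1/2)$ to the Kesten--McKay law has order $k-1$. Some values of $c$ must be excluded: for each integer $c$ and almost every pair of laws, the order of the Stieltjes transform is $m+n-3$.
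\end{abstract}

\maketitle

\section{Introduction}

Much of what we know about a convolution comes from the examples that can be computed by hand. When such examples are scarce, one would like to know whether others are waiting to be found or whether there is an obstruction. We address this question for the high-temperature convolution of finitely supported laws.

\parhead{Classical and free convolution}
Let $\mu_1,\dots,\mu_k$ be finitely supported probability measures on $\RR$. The Stieltjes transform of their classical convolution is rational, and that of their free convolution is algebraic \cite{RE}. For instance, $k$ copies of the symmetric Bernoulli law $\frac12\delta_{-1/2}+\frac12\delta_{1/2}$ give the centered binomial law $B(k,1/2)$ in the first case. In the second they give a rescaled Kesten--McKay law, whose Stieltjes transform needs only one square root, however large $k$ is.

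\parhead{The high-temperature convolution}
The operation $\oplus_c$, $c>0$, of Refs.~\cite{MP,BCG} joins the classical convolution ($c\to0$) to the free one ($c\to\infty$). The Markov--Krein transform of $\mu_l$ is the law of the bounded random variable $Y_l$ such that, for large $z$,
\begin{equation}\label{eq:MK}
\mathbb{E}\,(z-Y_l)^{-c}=\exp\Big(-c\int\log(z-x)\,\dd\mu_l(x)\Big).
\end{equation}
Take the $Y_l$ independent, with moment generating functions (MGF) $M_l(s)=\mathbb{E}\,\ee^{sY_l}$, and set
\begin{equation}\label{eq:U}
U(z):=\mathbb{E}\,(z-Y_1-\dots-Y_k)^{-c}=\frac1{\Gamma(c)}\int_0^\infty \ee^{-zs}s^{c-1}\prod_{l=1}^kM_l(s)\,\dd s,
\qquad G:=-\frac1c\,\frac{U'}{U}.
\end{equation}
Then $G$ is the Stieltjes transform of $\rho:=\mu_1\oplus_c\dots\oplus_c\mu_k$. That $\rho$ is a probability measure was recently proved by Mergny \cite[Theorem 1.4]{Mer26}.

For two symmetric Bernoulli laws, Ref.~\cite{Mer22} obtained $U(z)=z^{-c}\,{}_2F_1(\frac c2,\frac c2;c;z^{-2})$, deduced the density, and suggested that other inputs might be treated in the same way. The MGFs themselves are known to be confluent Lauricella functions \cite{LR}. We know of no earlier result limiting the formulas that $G$ or the density can have.

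\parhead{Solvability of differential equations}
Our lower bound comes from differential Galois theory. Solving a linear equation through linear equations of lower order is a problem going back to Fuchs and Fano, treated by Singer \cite{Singer} and by Nguyen and van der Put \cite{NvdP}. The idea of controlling nonlinear steps by transcendence degree appears in Nishioka's work on the first Painlev\'e equation \cite{Nishioka}. To compute the relevant group we follow a strategy of Katz \cite{Katz}, see also \cite{BH}: prove that a tensor product is irreducible, apply the Fourier--Laplace transform, and use a pseudo-reflection. The Laplace correspondence between the two types of systems that occur below is classical \cite{BJL}. What is new here is the system governing $\oplus_c$, its Galois group for arbitrary atoms and weights outside a discrete set of $c$, and the resulting exact orders.

\section{Main result}

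Throughout, $k\ge2$, and each $\mu_l$ has finitely many atoms and at least two. Translating an input only translates $\rho$, so we assume that inputs which are translates of each other are equal. Let $\nu_1,\dots,\nu_\ell$ be the distinct inputs, where $\nu_j$ has $m_j$ atoms and occurs $k_j$ times. The key quantity is
\begin{equation}\label{eq:r}
r:=\prod_{j=1}^{\ell}\binom{m_j+k_j-1}{k_j}-\sum_{j=1}^\ell(m_j-1).
\end{equation}

\parhead{Measuring explicitness}
Let $\phi$ be meromorphic on a disc. Its \emph{complexity} $\kappa(\phi)$ is the least $d$ for which, on some smaller disc, there is a chain
\begin{equation}\label{eq:tower}
\CC(z)=K_0\subset K_1\subset\dots\subset K_t\ni\phi,\qquad \operatorname{trdeg}(K_i/K_{i-1})\le d,
\end{equation}
of fields of meromorphic functions closed under differentiation. The length $t$ is unrestricted. Adjoining a solution of an algebraic differential equation of order at most $d$, with coefficients in $K_{i-1}$, is an allowed step.

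Complexity $0$ means algebraic. For $d\ge1$, the functions of complexity at most $d$ are closed under algebraic operations, derivatives, primitives and exponentials. They are also closed under composition, as one sees by pulling a chain back by the inner function. A solution of a linear system of rank $p\ge2$ over $\CC(z)$ has complexity at most $p-1$: adjoin first the ratios of its coordinates, then one coordinate. Hence \emph{any finite formula built by these operations from Gauss, Kummer, Bessel or Heun functions and complete elliptic integrals has complexity at most $1$}. Definite integrals depending on a parameter, as in Eq.~\eqref{eq:U}, are not among the allowed operations.

\parhead{A differential system for the Stieltjes transform}
Let $\Omega=\prod_l\operatorname{Supp}\mu_l$, with the product measure and the bilinear form $\langle f,g\rangle=\int fg$. Let $E$ be the space of complex functions on $\Omega$ that are symmetric in the coordinates carrying the same law. Write $P_l$ for integration over the $l$-th coordinate, and define two real symmetric operators on $E$:
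\begin{equation}
X:=\text{multiplication by }x_1+\dots+x_k,\qquad J:=1-\sum_{l=1}^k(1-P_l).
\end{equation}
The spectrum of $X$ is $\Sigma:=\operatorname{Supp}(\mu_1*\dots*\mu_k)$. The $P_l$ are commuting projections, and the eigenvalues of $J$ on $E$ are $1,0,-1,\dots,1-k$, all of which occur. We have $J1=1$, and $\ker J$ consists of the symmetric sums of centered functions of one variable. Therefore $H:=JE$ has dimension $r$, and $r\ge k$. It follows from this and Eq.~\eqref{eq:r} that $r=2$ exactly when $k=2$ and both laws have two atoms.

\begin{result}\label{res:1}
For every $c>0$, we have $U=\langle1,v\rangle$ for an $H$-valued solution $v$ of the Fuchsian system
\begin{equation}\label{eq:v}
v'=-c\,J\,(z-X)^{-1}v .
\end{equation}
In particular, $G$ solves an algebraic differential equation over $\CC(z)$ of order at most $r-1$. If $k=2$, $\mu_1=(1-p)\delta_0+p\delta_a$ and $\mu_2=(1-q)\delta_0+q\delta_b$, then
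\begin{equation}\label{eq:twopoint}
U(z)=z^{c(p+q-1)}(z-a)^{-cp}(z-b)^{-cq}\;{}_2F_1\Big(cp,cq;c;\frac{ab}{(z-a)(z-b)}\Big).
\end{equation}
\end{result}

Eq.~\eqref{eq:twopoint} is a classical reduction of Appell's function $F_2$ \cite[\S5.10]{Erdelyi}. For $p=q=1/2$ and $a=b=1$ it is, after a shift, the formula of Ref.~\cite{Mer22}.

\parhead{The lower bound}
For $\mathbf{x}\in\Omega$ and $x\in\Sigma$, put
\begin{equation}
e(\mathbf{x}):=k-1-\sum_l\mu_l(\{x_l\}),\qquad \Lambda_x:=\{0\}\cup\{e(\mathbf{x}):x_1+\dots+x_k=x\}.
\end{equation}
We call $c$ \emph{non-resonant} if none of the following numbers is an integer:
\begin{itemize}
\item[(R1)] $c,2c,\dots,kc$;
\item[(R2)] $c\,\mu_l(I)$, for a nonempty proper set $I$ of atoms of some $\mu_l$, and $c(p-p')$, for two different numbers $p,p'$ among the weights of the inputs;
\item[(R3)] $qc(\lambda-\lambda')$, for $x\in\Sigma$, $\lambda\ne\lambda'$ in $\Lambda_x$, and an integer $1\le q\le\max(5,|\Lambda_x|)$.
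\end{itemize}
For any inputs, the resonant values form a finite union of arithmetic progressions. Every sufficiently small $c>0$ is non-resonant. If the weights are rational, so is every irrational $c$.

\begin{result}\label{res:2}
Let $c$ be non-resonant. The differential Galois group of Eq.~\eqref{eq:v} contains $\SL_r$, and
\begin{equation}
\kappa(G)=r-1 .
\end{equation}
On each component of $\RR\setminus\Sigma$, the measure $\rho$ has an analytic density, which either vanishes identically or has complexity $r-1$. The second case occurs on at least one component.
\end{result}

The atoms and weights need not be generic, and different sums of atoms may coincide. For non-resonant $c$ we get in particular:
\begin{center}
\begin{tabular}{l@{\qquad}c}
\hline
inputs & $\kappa(G)$\\
\hline
two laws with $m$ and $n$ atoms, not translates & $(m-1)(n-1)$\\
two copies of a law with $m$ atoms & $m(m-1)/2$\\
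$k$ copies of a two-point law & $k-1$\\
$k$ two-point laws, no two of them translates & $2^k-k-1$\\
\hline
\end{tabular}
\end{center}
Thus, for finitely supported inputs and non-resonant $c$, \emph{the family of Eq.~\eqref{eq:twopoint} is the only one with a finite formula in Gauss functions}. Three Bernoulli laws, or one Bernoulli law and one three-point law, already have none. For $r\ge3$, all the functions ${}_pF_{p-1}$ with $p<r$ together do not suffice. By contrast, the complexity is $0$ at both ends of the crossover.

\parhead{Resonant values}
The last result covers many resonant values and shows that the complexity can really drop there.

\begin{result}\label{res:3}
(a) Let $c>0$ be arbitrary and $k=2$. Suppose that the $m$ atoms of $\mu_1$ and the $n$ atoms of $\mu_2$ are together linearly independent over $\mathbb{Q}$, that $c\mu_l(I)\notin\ZZ$ for every nonempty proper set $I$ of atoms of $\mu_l$, and that $c\,e(\mathbf{x})$ is irrational for every $\mathbf{x}\in\Omega$. For fixed $c$, this holds for almost all atoms and weights. Then
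\[
\kappa(G)=(m-1)(n-1)\ \text{ if }c\notin\ZZ,\qquad \kappa(G)=m+n-3\ \text{ if }c\in\ZZ .
\]
(b) Take $k$ copies of the symmetric Bernoulli law. If $c$ is an even integer, $G$ is elementary for every $k$. If $c$ is rational with reduced denominator $b\ge2$, if $k\ge8$, and if $c(k-2)$ is not an odd integer, then
\[
\kappa(G)=k-1-\Big\lfloor\frac{k-1}{b}\Big\rfloor .
\]
\end{result}

Another drop can be read off the literature. For $c=1$ and $k$ symmetric Bernoulli laws, $M_l(s)=I_0(s/2)$, so $U$ is the Green function of the lattice $\ZZ^k$ \cite{Guttmann}. For $k=3$, Joyce \cite{Joyce} expressed it through a product of two complete elliptic integrals, so that $\kappa(G)\le1$ there.

\section{Derivation of the result}

We first derive the differential systems. After collecting some group theory, we show that the system satisfied by the product of the MGFs is irreducible. We then carry this through the Laplace transform and compute the complexity.

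\parhead{Computing the function $U$}
Consider one law $\mu$, with MGF $M$ for its Markov--Krein transform. Define
\[
\Phi(t)=\prod_a(1-at)^{-c\mu(\{a\})}=\sum_{j\ge0} h_jt^j,\qquad \frac{\Phi(t)}{1-xt}=\sum_{j\ge0} h_j(x)t^j,\qquad y(s,x)=\sum_{j\ge0}\frac{h_j(x)\,s^j}{(c+1)_j},
\]
where $x\in\operatorname{Supp}\mu$. Then $|y(s,x)|\le\exp(|s|\max|a|)$, and Eq.~\eqref{eq:MK} gives $M(s)=\sum_jh_js^j/(c)_j$. The generating functions satisfy $t\Phi'+c\Phi=c\int\Phi/(1-xt)\,\dd\mu(x)$, so that
\[
c\int h_j(x)\,\dd\mu(x)=(c+j)h_j,\qquad h_j(x)=h_j+x\,h_{j-1}(x).
\]
The first identity gives $Py=M$, where $P$ is integration against $\mu$. The second gives $(s\partial_s+c)y=sxy+cM$. Hence $\tilde y=s^cy$ solves
\begin{equation}\label{eq:y}
s\,\tilde y'=(sx+cP)\,\tilde y .
\end{equation}
It follows that the $E$-valued function $f(s)=s^{c-1}\prod_ly_l(s,x_l)$ solves
\begin{equation}\label{eq:f}
s f'=(sX+cJ-1)f .
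\end{equation}
Up to a twist by a power of $s$, Eq.~\eqref{eq:f} is the tensor product over $j$ of the $k_j$-th symmetric powers of the systems \eqref{eq:y} of the laws $\nu_j$.

For large $z$, let $u(z)=\Gamma(c)^{-1}\int_0^\infty\ee^{-zs}f(s)\,\dd s$, so that $\langle1,u\rangle=U$. Write Eq.~\eqref{eq:f} as $(sf)'=X\,sf+cJf$. Since $sf\to0$ as $s\to0$, an integration by parts gives $(z-X)u'=-cJu$, and therefore
\begin{equation}\label{eq:u}
(z-X)u^{(j+1)}=-(cJ+j)\,u^{(j)},\qquad j\ge0 .
\end{equation}
Thus $v=Ju$ solves Eq.~\eqref{eq:v}, and $\langle1,v\rangle=\langle J1,u\rangle=U$. The ratios of the coordinates of $v$ generate over $\CC(z)$ a differential field of transcendence degree at most $r-1$, which contains $G$.

For two-point laws, put $\alpha=a/z$, $\beta=b/z$ and $Y_2=bY$, where $Y\sim\mathrm{Beta}(cq,c-cq)$. Integrate over $Y_1$ using Eq.~\eqref{eq:MK}, then substitute $Y\to Y/(1-\beta+\beta Y)$ in the Beta integral:
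\[
z^cU=\mathbb{E}\Big[(1-\beta Y)^{-c}\Big(1-\frac{\alpha}{1-\beta Y}\Big)^{-cp}\Big]=(1-\beta)^{-cq}\,\mathbb{E}\Big(1-\alpha-\frac{\alpha\beta}{1-\beta}Y\Big)^{-cp}.
\]
Euler's integral now gives Eq.~\eqref{eq:twopoint}. This proves Result~\ref{res:1}.

\parhead{Tools}
We use basic Picard--Vessiot theory \cite[Chapters 1, 2 and 5]{vdPS}. The dimension of a Galois group is the transcendence degree of the extension. Invariant subspaces of solutions correspond, by taking annihilators, to differential submodules. The Galois group of a Fuchsian system is the Zariski closure of its monodromy group.

A \emph{pseudo-reflection} is an invertible map $T$ with $\rk(T-1)=1$. An irreducible group is \emph{primitive} if it does not permute the summands, or blocks, of any nontrivial direct sum decomposition. We call a subgroup of $\GL(V)$, $\dim V\ge2$, \emph{large} if it contains $\SL(V)$ or a symplectic group $\Sp(V)$. Closed means Zariski closed, and $\Gr^\circ$ is the identity component of $\Gr$. We quote five facts.
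\begin{itemize}
\item[(F1)] \cite[Chapters 3 and 5]{vdPS} At a simple pole with residue $R$, formal Laurent solutions converge and single-valued solutions are meromorphic. The local monodromy $T$ has the same eigenvalues as $\ee^{2\pi\ii R}$. It is conjugate to $\ee^{2\pi\ii R}$ if no two eigenvalues of $R$ differ by a nonzero integer. If no eigenvalue of $R$ is a positive integer, every vector of $\ker R$ is the initial value of a holomorphic solution, so $\rk(T-1)\le\rk R$.

\item[(F2)] \cite[Theorem 1.5]{Katz} Let $\Gr\subset\GL(V)$ be closed, with $\dim V\ge2$ and $\Gr^\circ$ irreducible. If $\Gr$ contains a pseudo-reflection $T$ with $\det T\ne-1$, then $\Gr$ is large. If also $\det T\ne1$, then $\Gr\supset\SL(V)$.

\item[(F3)] \cite{ST} A finite irreducible primitive group generated by pseudo-reflections, in dimension $N\ge2$, contains a pseudo-reflection of order $q\ge3$ only if $N\le4$ and $q\le5$.

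\item[(F4)] (Goursat--Kolchin--Ribet, \cite[Proposition 1.8.2]{Katz}.) Let $\Gr\subset\prod_j\GL(W_j)$ be closed, with $\dim W_j\ge2$ and $j$-th projection containing $\SL(W_j)$. Suppose that for $i\ne j$ and every character $\chi$ of $\Gr$, neither $W_i$ nor $W_i^*$ is isomorphic to $\chi\otimes W_j$. Then $\Gr\supset\prod_j\SL(W_j)$.

\item[(F5)] (Ramis, \cite[Chapter 8]{vdPS}.) Consider $y'=(A+R/s)y$, with $A$ diagonal with distinct real entries $a_i$, or a direct sum of such systems. Use the basis of formal solutions $\ee^{a_is}s^{R_{ii}}(\delta_i+O(1/s))$ at infinity, ordered by the $a_i$. The Galois group is the closed group generated by the exponential torus, the formal monodromy $\gamma=\operatorname{diag}(\ee^{2\pi\ii R_{ii}})$, and two Stokes matrices $S_\pm$, one upper and one lower unitriangular. The torus consists of the matrices $\operatorname{diag}(\theta(a_i))$, where $\theta$ is any homomorphism from the additive group generated by the $a_i$ to $\CC^*$. The monodromy around $0$ is conjugate in the Galois group to $\gamma S_+S_-$.
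\end{itemize}
Ramis's theorem describes the local group at infinity. Here it equals the group over $\CC(s)$, because an element that it fixes is meromorphic at infinity, single-valued, and meromorphic at $0$, hence rational.

\parhead{Two lemmas on groups}
Both lemmas are variants of standard arguments, compare \cite{BH,Singer}. We start with an observation. If $T$ permutes $q\ge2$ blocks cyclically, its restriction to their sum is conjugate to its own multiple by $\ee^{2\pi\ii/q}$. Hence
\begin{equation}\label{eq:polygon}
\text{the spectrum of $T$ contains a coset of the group of $q$-th roots of unity.}
\end{equation}
In particular, a pseudo-reflection that moves a block has determinant $-1$.

\begin{lemma}\label{lem:large}
Let $\Gr\subset\GL(V)$ be closed, irreducible and primitive, with $\dim V\ge2$. Let $T\in\Gr$ be a pseudo-reflection with $\det T\ne-1$. If $\dim V\le4$, assume that $T$ does not have order $3$, $4$ or $5$. Then the conclusions of {\rm(F2)} hold.
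\end{lemma}

\begin{proof}
We first show that a normal subgroup of $\Gr$ is scalar or irreducible. By Clifford's theorem and primitivity, $V=W\otimes\CC^t$, where the subgroup acts irreducibly on $W$ and trivially on $\CC^t$. Since $T$ normalizes $\operatorname{End}(W)\otimes1$, it has the form $T_1\otimes T_2$. Suppose that both factors have dimension at least $2$. The fixed hyperplane of $T$ meets every subspace $w\otimes\CC^t$, $w\neq0$, nontrivially, so every $w$ is an eigenvector of $T_1$. Then $T_1$ is scalar, and likewise $T_2$, which is absurd.

By (F2), it remains to exclude that $\Gr^\circ$ is scalar. In that case $\Gr$ is finite modulo scalars. A power of $T$ is scalar and has the eigenvalue $1$, so $T$ has finite order $q$, and $q\ge3$. The conjugates of $T$ generate a normal subgroup whose determinants are $q$-th roots of unity, so this subgroup is finite. It is irreducible by the first paragraph, and primitive because its generators cannot move blocks. This contradicts (F3).
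\end{proof}

\begin{lemma}\label{lem:tower}
Let a linear system over $\CC(z)$ have fundamental matrix $\mathbf{Y}$ and Galois group $\Gr$. Suppose that, on an invariant subspace of dimension $N\ge2$, the image of $\Gr$ contains $\mathsf S=\SL_N$ or $\Sp_N$. Then there is a normal subgroup $\Gr_*$ of $\Gr$ whose image still contains $\mathsf S$ and which fixes every $\phi\in\CC(z)(\mathbf{Y})$ with $\kappa(\phi)\le N-2$.
\end{lemma}

\begin{proof}
We claim that a closed connected subgroup $\mathsf S'\subset\mathsf S$ of codimension at most $N-2$ equals $\mathsf S$. Suppose that $\mathsf S'$ is reducible, and take a minimal invariant subspace, of dimension $j$. In the symplectic case it is nondegenerate or isotropic. Its $\mathsf S$-orbit in the Grassmannian has dimension $j(N-j)$, or $j(N-j)-j(j-1)/2$ with $j\le N/2$ in the isotropic case. Both are at least $N-1$, a contradiction. So $\mathsf S'$ is irreducible. The closed cone of elements of rank at most one in the Lie algebra of $\mathsf S$ has dimension at least $N$, so it meets the Lie algebra of $\mathsf S'$ nontrivially. Exponentiating gives a pseudo-reflection of determinant $1$, and $\mathsf S'$ is large by (F2). For $N>2$, the codimension of $\Sp_N$ in $\SL_N$ is $(N-2)(N+1)/2>N-2$. The claim follows.

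Call a subgroup of $\Gr$ \emph{accessible} if it ends a decreasing chain of closed subgroups that starts at $\Gr$ and has steps of codimension at most $N-2$. Intersecting a chain with a closed subgroup, or taking its image under a morphism, does not increase these codimensions. So the intersection of two accessible subgroups is accessible. By Noetherianity there is a smallest accessible subgroup $\Gr_*$, and it is normal. Take the image of a chain ending at $\Gr_*$ and intersect it with $\mathsf S$. By the claim, every term equals $\mathsf S$.

Finally, given a chain \eqref{eq:tower} with $d=N-2$, the groups $\Gr_i=\operatorname{Gal}(K_i(\mathbf{Y})/K_i)$ form a decreasing chain of closed subgroups of $\Gr$, with
\[
\dim\Gr_i=\operatorname{trdeg}(K_i(\mathbf{Y})/K_i)\ge\dim\Gr_{i-1}-(N-2).
\]
Hence $\Gr_*\subset\Gr_t$, and $\Gr_t$ fixes $\phi$.
\end{proof}

\parhead{Computing the Galois group of the MGFs}
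Put $\zeta=\ee^{2\pi\ii c}$.

\begin{lemma}\label{lem:mgf}
(i) Suppose that $c\mu(I)\notin\ZZ$ for every nonempty proper set $I$ of atoms of $\mu$. Then the identity component of the Galois group of Eq.~\eqref{eq:y} is irreducible, and the monodromy $\tau$ around $0$ is a pseudo-reflection of determinant $\zeta$.

(ii) Under {\rm(R1)} and {\rm(R2)}, the system \eqref{eq:f} on $E$ is irreducible over $\CC(s)$.
\end{lemma}

\begin{proof}
(i) The eigenvalues of $\tau$ are $\zeta,1,\dots,1$. The adjoint system has residue $-cP$, so $\rk(\tau-1)\le1$ by (F1). In (F5) we have $\gamma=\operatorname{diag}(\ee^{2\pi\ii c\mu(\{a\})})\ne1$. By triangularity, $\gamma S_+S_-=1$ would force $\gamma=1$. Hence $\tau\ne1$.

A subspace $W$ invariant under the identity component is invariant under the torus, so it is spanned by the formal solutions indexed by some set $I$ of atoms. It is then invariant under $\gamma$. It is also invariant under $S_\pm$, which are unipotent and so lie in the identity component. Thus $W$ is invariant under the whole group, and
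\[
\ee^{2\pi\ii c\mu(I)}=\det\gamma|_W=\det\tau|_W\in\{1,\zeta\}.
\]
So $c\mu(I)$ or $c(1-\mu(I))$ is an integer, and $I$ is empty or contains all the atoms.

(ii) Consider the direct sum of the systems \eqref{eq:y} for $\nu_1,\dots,\nu_\ell$, with solution spaces $W_j$ and monodromy $\tau$. Since $\zeta\ne\pm1$ by (R1), part (i) and (F2) show that the $j$-th projection of its Galois group contains $\SL(W_j)$.

Suppose that $W_i$ or $W_i^*$ is isomorphic to $\chi\otimes W_j$ for some $i\ne j$, and let $m$ be their common dimension. If $m=2$, then $W_i^*$ is a twist of $W_i$, so we may assume that $W_i\simeq\chi\otimes W_j$. Compare the eigenvalues of $\tau$ on the two sides. We find $\chi(\tau)=1$, from the multiplicities if $m\ge3$ and from $\zeta^2\ne1$ if $m=2$. The dual case would then give $\zeta=\zeta^{-1}$, so $W_i\simeq\chi\otimes W_j$ in all cases. Characters are trivial on unipotent elements, so $\chi(\gamma)=\chi(\tau)=1$.

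Restricting to the one-parameter group $\operatorname{diag}(\ee^{ta})$ shows that the supports of $\nu_i$ and $\nu_j$ are translates, and that the isomorphism matches the lines of corresponding atoms. Comparing the action of $\gamma$ on these lines gives $c(p-p')\in\ZZ$ for corresponding weights. By (R2) these weights are equal. So $\nu_i$ and $\nu_j$ are translates, contrary to our convention.

By (F4), the Galois group contains $\prod_j\SL(W_j)$, which acts irreducibly on $\bigotimes_j\operatorname{Sym}^{k_j}W_j$.
\end{proof}

Let $T$ be the monodromy of Eq.~\eqref{eq:f} around $0$, and put
\begin{equation}\label{eq:rc}
r_c:=\rk(T-1),\qquad\text{where}\quad T=\zeta^{1-k}\bigotimes_j\operatorname{Sym}^{k_j}\tau_j
\end{equation}
and $\tau_j$ is the monodromy of Eq.~\eqref{eq:y} for $\nu_j$. If $c\notin\ZZ$, each $\tau_j$ is conjugate to $\ee^{2\pi\ii cP}$ by (F1), so $T$ is conjugate to $\ee^{2\pi\ii cJ}$. In particular, $r_c=r$ under (R1).

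\parhead{Passing through the Laplace transform}
Fix an integer $L>ck+1$, so that $C:=cJ+L-1$ is positive definite. By Eq.~\eqref{eq:u}, the derivative $u^{(L)}$ solves the Fuchsian system
\begin{equation}\label{eq:w}
(z-X)w'=-(C+1)w
\end{equation}
on $E$. Let $V$ be its solution space and $\Gr$ its Galois group.

\begin{lemma}\label{lem:laplace}
Suppose that Eq.~\eqref{eq:f} is irreducible. Then $V$ has an invariant subspace $V_1$ of dimension $r_c$ that is contained in every nonzero invariant subspace, and $\Gr$ acts trivially on $V/V_1$. Moreover, the map $w\mapsto\langle1,w\rangle$ is injective on $V$.
\end{lemma}

\begin{proof}
Let $\mathcal V$ be the differential module of Eq.~\eqref{eq:w}. Its elements are the formal linear forms $\langle\xi,w\rangle$ with $\xi\in\CC(z)\otimes E$, and $\partial=\dd/\dd z$ acts on them through the equation. Call a form \emph{horizontal} if it is killed by $\partial$. Let $\mathcal O\subset\mathcal V$ be the module generated by the coordinates of $w$ over the Weyl algebra $\CC\langle z,\partial\rangle$.

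\emph{Step 1: if $\mathcal W$ is a proper differential submodule, each element of $\mathcal W\cap\mathcal O$ is killed by a power of $\partial$.}
Put $s=-\partial$ and $\partial_s=z$, so that $[\partial_s,s]=1$. In $\mathcal O$, Eq.~\eqref{eq:w} reads
\begin{equation}\label{eq:sw}
s\,\partial_sw=(sX+C)w .
\end{equation}
This is the system satisfied by $s^Lf$, so it is irreducible over $\CC(s)$. Let $\mathcal M$ be the free $\CC[s,s^{-1}]$-module with this connection. The quotient of $\mathcal M$ by a nonzero $\partial_s$-stable submodule is torsion, hence finite-dimensional over $\CC$. Taking the trace of $[\partial_s,s]=1$ shows that it is zero. So $\mathcal M$ is simple.

By Eq.~\eqref{eq:sw}, the localization $\mathcal O[s^{-1}]$ is a quotient of $\mathcal M$. Its submodule $(\mathcal W\cap\mathcal O)[s^{-1}]$ is therefore zero or everything. In the second case, $\mathcal W$ contains all the coordinates of $w^{(j)}$ for some $j$. Now $(z-X)w^{(i+1)}=-(C+1+i)w^{(i)}$, and $C+1+i$ is invertible for $i\ge0$. By descending induction $\mathcal W=\mathcal V$, which is excluded. The first case is the assertion.

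If $\partial^{j+1}\omega=0$, then $\partial^j\omega$ is horizontal and $\omega-z^j\partial^j\omega/j!$ is killed by $\partial^j$. Also $\mathcal W\cap\mathcal O$ spans $\mathcal W$ over $\CC(z)$. By induction on $j$, every proper submodule lies in the $\CC(z)$-span of the horizontal forms.

\emph{Step 2: the horizontal forms make up a complex vector space of dimension $\dim\ker(T-1)$.}
Write $\xi=(z-X)\psi$ with $\psi$ rational. The form $\langle\xi,w\rangle$ is horizontal if and only if $(z-X)\psi'=C\psi$. Such a $\psi$ can have poles only on $\Sigma$. Let $\Pi_x$ be the spectral projection of $X$ at $x$. A pole of order $j\ge1$ at $x$, with leading coefficient $\eta$, would give $\Pi_xC\eta=-j\eta$. Then $\eta=\Pi_x\eta$ and $\langle\bar\eta,C\eta\rangle<0$, which is impossible.

So $\psi=\sum_{j\ge0}\psi_jz^j/j!$ is a polynomial, and the equation becomes
\[
(j-C)\psi_j=X\psi_{j+1}\qquad(j\ge0).
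\]
Since $j-C$ is invertible for $j<0$, a solution of this recursion extends uniquely to all $j\in\ZZ$. The extended recursion says that the formal Laurent series $g=\sum_j\psi_js^{-j}$ solves $-sg'=(sX+C)g$, which is the adjoint of Eq.~\eqref{eq:sw}. This gives a linear bijection between the horizontal forms and the formal Laurent solutions of the adjoint system at $0$. By (F1), the latter are its single-valued solutions, which proves the assertion.

\emph{Step 3.}
A horizontal form takes a constant value on each solution, so it defines a $\Gr$-invariant linear functional on $V$. This functional is nonzero if the form is. Let $V_1$ be the common kernel of these functionals. By Step 2 it has dimension $r_c$, and $\Gr$ acts trivially on $V/V_1$. A nonzero invariant subspace is the set of solutions annihilated by a proper submodule, so it contains $V_1$ by Step 1.

If $w\mapsto\langle1,w\rangle$ had a nonzero kernel, the form $\langle1,w\rangle\in\mathcal O$ would lie in a proper submodule. By Step 1, $U^{(L)}=\langle1,u^{(L)}\rangle$ would be a polynomial. This contradicts $U\sim z^{-c}$ at infinity.
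\end{proof}

\parhead{Computing the complexity}
The next lemma reduces everything to the group induced on $V_1$.

\begin{lemma}\label{lem:kappa}
Suppose that Eq.~\eqref{eq:f} is irreducible, that $r_c\ge2$, and that $\Gr$ induces a large group on $V_1$. Then $\kappa(G)=r_c-1$.
\end{lemma}

\begin{proof}
Complete a basis of the horizontal forms to a basis of $\mathcal V$. In these coordinates, all but $r_c$ components of $u^{(L)}$ are constant, and the others solve an inhomogeneous linear system of rank $r_c$. The solutions of the homogeneous system have complexity at most $r_c-1$. Variation of constants and $L$ further primitives give $U$. Hence $\kappa(G)\le r_c-1$.

Suppose that $\kappa(G)\le r_c-2$. Each $U^{(j)}/U$ is a polynomial in $G$ and its derivatives, so $U^{(L+1)}/U^{(L)}$ also has complexity at most $r_c-2$. It is therefore fixed by the group $\Gr_*$ of Lemma~\ref{lem:tower}. So each element of $\Gr_*$ multiplies $U^{(L)}$ by a constant, and the commutator subgroup $\Gr_*'$ fixes $U^{(L)}$. By the injectivity in Lemma~\ref{lem:laplace}, it fixes the nonzero vector $u^{(L)}\in V$.

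Since $\Gr_*'$ is normal in $\Gr$, its fixed space is $\Gr$-invariant, and hence contains $V_1$. But the image of $\Gr_*'$ in $\GL(V_1)$ contains $\SL(V_1)$ or $\Sp(V_1)$, because these groups are perfect. This is a contradiction.
\end{proof}

\parhead{Computing the local monodromy}
The group $\Gr$ is the closed group generated by local monodromies $T_x$, $x\in\Sigma$. The residue of Eq.~\eqref{eq:w} at $x$ is $-\Pi_x(C+1)$. The operator $P_l$ only links points of $\Omega$ that agree outside the $l$-th coordinate, and two such points with the same sum are equal. Hence
\begin{equation}\label{eq:residue}
-\Pi_xJ\Pi_x=\text{multiplication by }e(\mathbf{x})\text{ on the range of }\Pi_x .
\end{equation}
The nonzero eigenvalues of the residue are thus the negative numbers $c\,e(\mathbf{x})-L$, with $\sum_lx_l=x$. When Eq.~\eqref{eq:f} is irreducible, (F1) and the triviality of the action on $V/V_1$ give two properties.
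\begin{itemize}
\item[(M1)] The eigenvalues of $T_x$ on $V_1$ lie in $\{\ee^{2\pi\ii c\lambda}:\lambda\in\Lambda_x\}$.
\item[(M2)] If $\Pi_x$ has rank one on $E$, then $T_x|_{V_1}$ is the identity or a pseudo-reflection, and its determinant is $\ee^{2\pi\ii c\,e(\mathbf{x})}$.
\end{itemize}

\parhead{The non-resonant case}
We now prove Result~\ref{res:2}. By Lemmas~\ref{lem:mgf} and~\ref{lem:laplace}, $V_1$ is irreducible of dimension $r$. To a solution $v$ of Eq.~\eqref{eq:v} associate
\[
w_1=-c(z-X)^{-1}v,\qquad w_{j+1}=w_j'=-(z-X)^{-1}(cJ+j)w_j .
\]
By (R1), $cJ+j$ is invertible for $j\ge1$. So $v\mapsto w_L$ is an injective map into $V$ that commutes with monodromy. Its image is invariant of dimension $r$, and therefore equals $V_1$. The group induced on $V_1$ is thus the Galois group of Eq.~\eqref{eq:v}.

This group is primitive. Otherwise, by irreducibility, some $T_x$ would permute $q\ge2$ blocks cyclically. By \eqref{eq:polygon} and (M1), we would have $q\le|\Lambda_x|$ and $qc(\lambda-\lambda')\in\ZZ$ for some $\lambda\ne\lambda'$ in $\Lambda_x$, contradicting (R3).

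Let $\mathbf{x}^+$ and $\mathbf{x}^-$ be the points of $\Omega$ made of the largest and of the smallest atoms. The corresponding projections $\Pi^\pm$ have rank one, and
\[
e(\mathbf{x}^+)+e(\mathbf{x}^-)=2k-2-\sum_l\mu_l(\{x_l^+,x_l^-\})\ge k-2,
\]
with equality only if all the inputs have two atoms. If one of $e(\mathbf{x}^\pm)$ is nonzero, (M2) and (R3) give a pseudo-reflection whose determinant is not a root of unity of order at most $5$. By Lemma~\ref{lem:large}, the group contains $\SL_r$.

If both vanish, then $k=2$ and both laws have two atoms, so $r=2$. The residue $-cJ\Pi^+|_H$ of Eq.~\eqref{eq:v} has rank at most one, and trace zero by Eq.~\eqref{eq:residue}. It is nonzero, because $\langle1,J\Pi^+1\rangle=\langle1,\Pi^+1\rangle>0$. By (F1), the local monodromy is a unipotent pseudo-reflection, and Lemma~\ref{lem:large} gives $\Sp_2=\SL_2$. In both cases Lemma~\ref{lem:kappa} yields $\kappa(G)=r-1$.

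\parhead{The density}
Let $I$ be a component of $\RR\setminus\Sigma$. Continue $v$ to a neighborhood of $I$ through the upper and through the lower half-plane. This gives two solutions $v_\pm$, and we put $U_\pm=\langle1,v_\pm\rangle$. A zero of $U_\pm$ on $I$ would give $G$ a pole with negative residue, which is impossible since $\rho$ is positive. By Stieltjes inversion, $\rho$ has on $I$ the analytic density
\begin{equation}\label{eq:density}
\varrho=\frac1{2\pi\ii c}\Big(\frac{U_+'}{U_+}-\frac{U_-'}{U_-}\Big)=\frac1{2\pi\ii c}\,\frac{\phi'}{\phi},\qquad\phi:=\frac{U_+}{U_-}.
\end{equation}
Adjoining the ratios of the coordinates of $v_+$, and then those of $v_-$, gives $\kappa(\varrho)\le r-1$.

Suppose that $\varrho\not\equiv0$, so that $v_+$ and $v_-$ are linearly independent. Choose $\sigma\in\SL_r$ with $\sigma v_+=v_++v_-$ and $\sigma v_-=v_-$. Then $\sigma\phi=\phi+1$. If $\kappa(\varrho)\le r-2$, Lemma~\ref{lem:tower} applied to Eq.~\eqref{eq:v} shows that $\sigma$ fixes $\varrho$. This means $\phi'/(\phi+1)=\phi'/\phi$, so $\phi'=0$, a contradiction.

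Finally, if the density vanished on every component, $\rho$ would be supported by $\Sigma$ and $G$ would be rational, whereas $\kappa(G)\ge1$. This completes the proof of Result~\ref{res:2}.

\parhead{The resonant cases}
We turn to Result~\ref{res:3}. In both parts $X$ has simple spectrum on $E$, so (M2) applies at every point of $\Sigma$ once Eq.~\eqref{eq:f} is known to be irreducible. Suppose in addition that $r_c\ge2$ and that none of the determinants $\ee^{2\pi\ii c\,e(\mathbf{x})}$ equals $-1$. Then no $T_x$ can move a block, so the group induced on $V_1$ is primitive. By irreducibility, some $T_x|_{V_1}$ is not the identity. Lemmas~\ref{lem:large} and~\ref{lem:kappa} therefore give $\kappa(G)=r_c-1$, provided that $r_c\ge5$ or that none of the determinants is a root of unity. It remains to check these conditions and to compute $r_c$.

In part (a), no determinant is a root of unity, by assumption. The atoms are independent over $\mathbb{Q}$, so the exponential torus of the direct sum of the two systems \eqref{eq:y} is the full diagonal group. By Lemma~\ref{lem:mgf}(i) and (F2), the two projections of the Galois group are $\GL_m$ and $\GL_n$. Its intersection with $\GL_m\times\{1\}$ is normal in $\GL_m$ and contains all diagonal matrices, so it is $\GL_m$. The group is therefore $\GL_m\times\GL_n$, and Eq.~\eqref{eq:f} is irreducible.

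If $c\notin\ZZ$, then $r_c=\rk(\ee^{2\pi\ii cJ}-1)=(m-1)(n-1)+1$. If $c\in\ZZ$, then $T=\tau_1\otimes\tau_2$. By Lemma~\ref{lem:mgf}(i), each $\tau_l$ is unipotent, with one Jordan block of size $2$ and all others of size $1$. So the nontrivial Jordan blocks of $T$ are one of size $3$ and $m+n-4$ of size $2$, and $r_c=m+n-2$. This proves (a).

In part (b), $M_l(s)$ is proportional to $\int_{-1/2}^{1/2}\ee^{st}(\frac14-t^2)^{c/2-1}\dd t$. If $c$ is an even integer, this is a combination of $\ee^{\pm s/2}$ with coefficients in $\CC[1/s]$. By Eq.~\eqref{eq:U}, a high enough derivative of $U$ is then rational, so $U$ and $G$ are elementary.

Now let $c$ have denominator $b\ge2$. Since $c/2\notin\ZZ$, Lemma~\ref{lem:mgf}(i) applies. A closed connected irreducible subgroup of $\GL_2$ contains $\SL_2$, so the symmetric power \eqref{eq:f} is irreducible. The eigenvalues $1-d$, $0\le d\le k$, of $J$ are simple. Hence, for $k\ge8$,
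\[
r_c=\#\{0\le d\le k:\ b\nmid d-1\}=k-\Big\lfloor\frac{k-1}b\Big\rfloor\ge5 .
\]
Here $e(\mathbf{x})=k/2-1$ for all $\mathbf{x}$, so every determinant equals $\ee^{\pi\ii c(k-2)}$, which is not $-1$ by assumption. This proves (b).

\section{Conclusion}

For finitely supported inputs and non-resonant $c$, the high-temperature convolution is governed by a Fuchsian system of rank $r$, and no sequence of algebraic differential equations of order below $r-1$ produces its Stieltjes transform or its density. In this range, the hypergeometric example of Ref.~\cite{Mer22} extends to all pairs of two-point laws and to nothing else.

We have not determined the complexity at every resonant value, and we do not claim that all of the conditions (R1)--(R3) are necessary. A complete answer would require deciding when the system \eqref{eq:f} is reducible, and when the group induced on $V_1$ is finite, imprimitive or orthogonal. By Result~\ref{res:2}, any further example in Gauss functions with finitely supported inputs must occur at a resonant value of $c$.

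\end{document}
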